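# A Dichotomy in the Convexification of Stochastic Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the random variables on $N$ scenarios that dominate a benchmark $Y$ in the first order. The benchmark is integrable, nonconstant and bounded above, and otherwise arbitrary. If $Y$ is uniform, or an affine function of a log-uniform variable, the hull is an affine image of the second order dominance set and has an extended formulation with $N^2$ inequalities, for all scenario probabilities. We prove that for every other $Y$, in the worst case over the probabilities, exact linear extended formulations have size $2^{\Omega(N/\log N)}$ and exact semidefinite ones have size $2^{\Omega(N^{1/13})}$.

*Keywords:* Stochastic Dominance, Convex Hull, Extended Formulation.

## 1 Dominance Relations and Convex Hulls

Stochastic dominance compares random outcomes through their distribution functions $F(X;\eta)=\mathbb P[X\le\eta]$. The first order relation $X\succeq_{(1)}Y$ means that $F(X;\cdot)\le F(Y;\cdot)$. For integrable variables, the second order relation $X\succeq_{(2)}Y$ means that $\mathbb E(\eta-X)_+\le\mathbb E(\eta-Y)_+$ for all $\eta$. A general reference is [15].

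Dentcheva and Ruszczyński introduced optimization under dominance constraints in [3]. In [4] they proved that the second order constraint is the convexification of the first order one on a finite space with equal probabilities and, after closure, on a nonatomic space. They showed that this fails for unequal probabilities, and pointed out that in optimization one is not free to refine the space. Mixed-integer formulations, relaxations and valid inequalities for finite spaces were developed in [14, 16, 17].

In this paper we find all benchmark distributions (integrable, nonconstant and bounded above) for which the convex hull has an exact linear or semidefinite description of polynomial size on every finite space. Up to location and scale they form a one-parameter family. No smoothness assumption and no complexity hypothesis is used.

Minimizing a linear function over the hull turns out to be the problem of sequencing jobs on one machine, with the quantile function of $Y$ as the common delay cost. Our positive result, Theorem 1, is therefore largely a translation of known facts about linear and exponential costs [22, 24]. Rothkopf and Smith [25] showed that only these costs admit a priority index rule, which does not exclude other small descriptions. NP-hardness is known for particular costs, for example piecewise linear costs given as input [11] and the cost $-1/t$ [18]. Our main result, Theorem 2, is an unconditional lower bound for each fixed benchmark outside the family. We obtain it by transferring the bounds of [9, 13] for combinatorial polytopes.

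We use the following notation. A *linear lift of size $r$* of a polyhedron $P$ represents $P$ as an affine image of the intersection of $\mathbb R^r_+$ with an affine subspace. A *semidefinite lift* uses the cone of positive semidefinite $r\times r$ matrices instead. The least sizes are $\operatorname{lin}(P)$ and $\operatorname{psd}(P)\le\operatorname{lin}(P)$, and $\operatorname{size}(P)$ stands for either. Passing to a face or an affine image does not increase the size. Intersecting with a half-space adds at most one. Norms and distances refer to the maximum norm.

## 2 Dominance Sets on Finite Spaces

Throughout, $Y$ is integrable, nonconstant and bounded above. A benchmark unbounded above is not dominated in the first order by any variable with finitely many values. The quantile function
$$Q(t)=\inf\{\eta:F(Y;\eta)\ge t\},\qquad 0<t\le1,$$
is finite, nondecreasing and left-continuous, and $Q(t)\le\eta$ if and only if $t\le F(Y;\eta)$.

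Let $p_1,\dots,p_N>0$ be the probabilities of $N$ atoms. We identify $x\in\mathbb R^N$ with the variable $X$ equal to $x_j$ on atom $j$, and define
$$A_{(i)}(p)=\{x\in\mathbb R^N:X\succeq_{(i)}Y\},\quad i=1,2,\qquad H(p)=\operatorname{conv}A_{(1)}(p).$$
Only the distribution of $Y$ matters. The atoms may be the cells of a finite partition of a space that carries $Y$.

For an ordering $\pi$ of the atoms, let $C^\pi_j$ be the total mass of atom $j$ and its predecessors. Put $p(J)=\sum_{j\in J}p_j$ and
$$x^\pi_j=Q(C_j^\pi),\qquad \bar x^\pi_j=\frac1{p_j}\int_{C^\pi_j-p_j}^{C^\pi_j}Q(t)\,dt .$$

**Lemma 1** *We have $H(p)=\operatorname{conv}\{x^\pi\}_\pi+\mathbb R^N_+$ and $\operatorname{lin}(H(p))\le N2^N$.*

**Proof.** Let $x\in A_{(1)}(p)$, and let $\pi$ sort $x$ increasingly. Then $C^\pi_j\le F(X;x_j)\le F(Y;x_j)$, so $x\ge x^\pi$. Conversely, let $x\ge x^\pi$. An atom with $x_j\le\eta$ has $C_j^\pi\le F(Y;\eta)$, so such atoms have total mass at most $F(Y;\eta)$. This proves the formula.

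Orderings are the paths from $\emptyset$ to $\{1,\dots,N\}$ in the lattice of subsets, and $x^\pi$ is linear in the incidence vector of the path. The unit flows on the $N2^{N-1}$ arcs, together with $N$ surplus variables, give a lift. $\square$

**Lemma 2** *The set $A_{(2)}(p)$ equals $\operatorname{conv}\{\bar x^\pi\}_\pi+\mathbb R^N_+$. It is described by*
$$\sum_{j\in J}p_jx_j\ge\int_0^{p(J)}Q(t)\,dt,\qquad J\subseteq\{1,\dots,N\}.\tag{1}$$

**Proof.** The relation $X\succeq_{(2)}Y$ holds if and only if $\int_0^tQ_X\ge\int_0^tQ$ for all $t$, where $Q_X$ is the quantile function of $X$ [19]. The left side is piecewise linear and the right side is convex, so it suffices to check the break points. Also $\sum_Jp_jx_j\ge\int_0^{p(J)}Q_X$, with equality for the initial segments of a sorted ordering. This gives (1). The right side of (1) is supermodular in $J$, and Edmonds' greedy theorem [5] identifies the vertices as the points $\bar x^\pi$. $\square$

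**Example 1** Let $Y$ be uniform on $[0,1]$ and $p=(\frac13,\frac23)$. The vertices of $H(p)$ are $(\frac13,1)$ and $(1,\frac23)$. Those of $A_{(2)}(p)$ are $(\frac16,\frac23)$ and $(\frac56,\frac13)$. The two sets differ, but only by the translation $p/2$.

## 3 Convexification with Arbitrary Probabilities

We call $Y$ *exceptional* if, after an increasing affine change of scale,
$$Q(t)=t\qquad\text{or}\qquad Q(t)=e^{\lambda t}/\lambda\quad\text{with }\lambda\ne0.\tag{2}$$
Equivalently, $Y$ is uniform or is an affine function of a log-uniform variable. We treat this case first.

**Theorem 1** *Let $Q$ have one of the forms (2), and define, respectively,*
$$T_j(x)=x_j-\frac{p_j}2\qquad\text{or}\qquad T_j(x)=\frac{1-e^{-\lambda p_j}}{\lambda p_j}\,x_j .$$
*Then for every $p$ we have $H(p)=\{x:T(x)\in A_{(2)}(p)\}$ and $\operatorname{lin}(H(p))\le N^2$.*

**Proof.** Each $T_j$ is an increasing affine function of $x_j$, and $T(x^\pi)=\bar x^\pi$ for every $\pi$. Lemmas 1 and 2 give the first assertion.

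For $Q(t)=t$ we use the classical linear ordering variables (see [23]):
$$x_j\ge p_j+\sum_{i\ne j}p_iy_{ij},\qquad y_{ij}+y_{ji}=1,\qquad y\ge0 .$$
Every $x^\pi$ is feasible. Every feasible $x$ satisfies $\sum_Jp_jT_j(x)\ge p(J)^2/2$, which is (1) for $T(x)$.

In the second case we insert the atoms one at a time, as in the token passing formulation of [1]. For $1\le k\le N$ and $j<k$ require
$$0\le y^k_j\le z^{k-1}_j,\qquad z^k_j=z_j^{k-1}+(e^{\lambda p_k}-1)y^k_j,\qquad 1+\lambda\sum_{i\le k}z^k_i=e^{\lambda(p_1+\dots+p_k)},$$
and add the inequalities $p_jT_j(x)\ge z^N_j/\lambda$ for all $j$.

To see that $x^\pi$ is feasible, lay out the atoms $1,\dots,k$ from $0$ in the order $\pi$, and let $z^k_j$ be the integral of $e^{\lambda t}$ over the interval of atom $j$. Take $y^k_j=z_j^{k-1}$ if $k$ precedes $j$, and $y_j^k=0$ otherwise.

Conversely, we show by induction that every solution satisfies $1+\lambda z^k(J)\ge e^{\lambda p(J)}$ for $J\subseteq\{1,\dots,k\}$. If $k\notin J$, then $\lambda z^k(J)\ge\lambda z^{k-1}(J)$. If $k\in J$, the complement $J'$ satisfies $\lambda z^k(J')\le e^{\lambda p_k}\lambda z^{k-1}(J')$, and therefore
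$$1+\lambda z^k(J)\ge e^{\lambda p_k}\bigl(1+\lambda z^{k-1}(J\setminus\{k\})\bigr).$$
For $k=N$ we obtain (1) for $T(x)$. Both systems have $N^2$ inequalities, whose slacks determine all variables. $\square$

For other benchmarks the hull can be complicated.

**Example 2** Let $Y$ take the values $0$ and $1$, with $\mathbb P[Y=0]=t$. A binary vector $x$ belongs to $A_{(1)}(p)$ exactly when $\sum_jp_j(1-x_j)\le t$. This is a general knapsack constraint.

One might expect this difficulty to disappear when $Q$ is smooth. The next theorem shows that it does not.

**Theorem 2** *Assume that $Y$ is integrable, nonconstant, bounded above and not exceptional. Then there is $c>0$, depending on the distribution of $Y$, such that for all sufficiently large $N$*
$$\max_p\operatorname{lin}(H(p))\ge2^{cN/\log N},\qquad \max_p\operatorname{psd}(H(p))\ge2^{cN^{1/13}},$$
*where $p$ ranges over the probability vectors with $N$ positive components.*

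Together with Lemma 1 and Theorem 1, this says that the worst case size of a linear lift is either at most $N^2$ or equal to $2^{N^{1-o(1)}}$. The rest of the paper proves Theorem 2.

## 4 Models of Knapsack Sets

A *knapsack set* is a nonempty set $K=\{z\in\{0,1\}^n:\langle a,z\rangle=b\}$, where $a_1,\dots,a_n$ are positive integers. We write $|a|=\sum_ja_j$. For binary $z$,
$$\operatorname{dist}(z,K)\le|\langle a,z\rangle-b|\le(\langle a,z\rangle-b)^2 .$$
The following fact is known; compare [2, 9, 20].

**Lemma 3** *There are knapsack sets $K,K'$ with at most $n$ variables such that $\operatorname{lin}(\operatorname{conv}K)\ge2^{\Omega(n/\log n)}$ and $\operatorname{psd}(\operatorname{conv}K')\ge2^{\Omega(n^{1/13})}$.*

**Proof.** Consider equations, each stating that a sum of at most four binary variables equals one. Multiplying the $i$th equation by $5^i$ and adding gives one equation with the same binary solutions.

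By [9, Theorem 1], there are graphs of bounded degree on $k$ vertices whose stable set polytopes have $\operatorname{lin}\ge2^{\Omega(k/\log k)}$. The equations $z_i+z_i'=1$ for vertices and $z_i+z_j+z_{ij}=1$ for edges describe the stable sets with $O(k)$ variables.

By [13, Theorem 1.1], the polytope $\operatorname{conv}\{zz^{\mathsf T}:z\in\{0,1\}^k\}$ has $\operatorname{psd}\ge2^{\Omega(k^{2/13})}$. Use $z_i+z_i'=1$ and, for each pair $i<j$, four new variables satisfying
$$y^{00}+y^{01}+y^{10}+y^{11}=1,\qquad y^{11}+y^{10}+z_i'=1,\qquad y^{11}+y^{01}+z'_j=1 .$$
Then $y^{11}=z_iz_j$, and there are $O(k^2)$ variables. $\square$

Our constructions use only part of the graph of $Q$. Let $\tau>0$ and $p_1,\dots,p_M>0$ satisfy $\tau+\sum_jp_j<1$. For such data we write
$$x_j^\pi=Q(\tau+C_j^\pi),\qquad H(\tau;p)=\operatorname{conv}\{x^\pi\}_\pi+\mathbb R^M_+ .$$

**Lemma 4** *For every $N\ge M+3$, the set $H(\tau;p)$ is a projection of a face of $H(p')$ for some probability vector $p'$ with $N$ positive components.*

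**Proof.** We first find $\tau_0\in[0,\tau]$ with two properties: $Q(\tau_0+p_j)\ge Q(\tau)$ for all $j$, and either $\tau_0=0$ or $Q>Q(\tau_0)$ on $(\tau_0,1]$. If the set $\{t:Q(t)<Q(\tau)\}$ is empty, take $\tau_0=0$. Otherwise choose $t$ in this set at distance less than $\min_jp_j$ from its supremum, and take $\tau_0=F(Y;Q(t))$.

Add an atom $\alpha$ of mass $\tau_0$ and an atom $\beta$ of mass $\tau-\tau_0$, omitting an atom of mass zero. Split the remaining mass into as many extra atoms as needed. Take the face on which $x_\alpha$ is minimal, and within it the face on which $x_\beta$ is minimal. The orderings generating this face are those that start with $\alpha$ and satisfy $Q(C_\beta)=Q(\tau)$.

In such an ordering, move $\beta$ directly behind $\alpha$ (to the front if $\alpha$ is omitted), and move the extra atoms to the end. No coordinate $j\le M$ increases. This is clear if $j$ followed $\beta$. If $j$ preceded $\beta$, its old value was at least $Q(\tau)$, and its new value is at most the old value $Q(C_\beta)=Q(\tau)$. Hence the projection of the face on the first $M$ coordinates is $H(\tau;p)$. $\square$

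A *$\delta$-model* of $K$ with $M$ atoms consists of data $(\tau,p)$ as above and affine maps $Z:\mathbb R^M\to\mathbb R^n$ and $\Phi:\mathbb R^M\to\mathbb R$ such that:

- **(M1)** $\partial\Phi/\partial x_j\ge\|\partial Z/\partial x_j\|$ for every $j$;
- **(M2)** $\operatorname{dist}(Z(x^\pi),K)\le\Phi(x^\pi)+\delta$ for every ordering $\pi$;
- **(M3)** for every $z\in K$ there is $\pi$ with $\|Z(x^\pi)-z\|\le\delta$ and $\Phi(x^\pi)\le\delta$.

**Lemma 5** *Suppose that for every $\delta>0$ the set $K$ has a $\delta$-model with at most $N-3$ atoms. Then*
$$\operatorname{size}(\operatorname{conv}K)\le2+\max_p\operatorname{size}(H(p)),$$
*where the maximum is over $N$ atoms.*

**Proof.** We use the factorization theorem [7, 10, 26]. For a polytope of positive dimension, $\operatorname{psd}$ is the least $r$ for which the matrix of slacks of the facet inequalities at the vertices has the form $\operatorname{tr}(U_iV_z)$, with positive semidefinite $r\times r$ matrices $U_i,V_z$. The same holds for $\operatorname{lin}$ with diagonal matrices. By Farkas' lemma, any matrix of values of affine functions nonnegative on the polytope, at points of the polytope, then has such a factorization of size $r+1$.

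Let $r$ now denote the maximum in the statement, and put $P=\operatorname{conv}K$. We may assume that $P$ is not a point. By (M1), (M2) and convexity,
$$\operatorname{dist}(Z(x),P)\le\Phi(x)+\delta\qquad\text{for all }x\in H(\tau;p).$$
Thus $P_\delta=Z\bigl(H(\tau;p)\cap\{\Phi\le\delta\}\bigr)$ is a polytope lying within $2\delta$ of $P$. By (M3) it contains a point $z_\delta$ within $\delta$ of each $z\in K$. By Lemma 4 its size is at most $r+1$.

The facet inequalities of $P$, relaxed by $O(\delta)$, are valid for $P_\delta$. Their slacks at the points $z_\delta$ form a matrix with a factorization of size $r+2$. As $\delta\to0$, this matrix tends to the slack matrix of $P$.

Factorizations of a given size survive limits [6]. Indeed, restrict all factors to the range of $\sum_iU_i$, and apply a congruence that makes this sum the identity. Then $\operatorname{tr}V_z$ is a column sum of the matrix, so all factors are bounded and a subsequence converges. Diagonal factors can be kept diagonal. Hence $\operatorname{size}(P)\le r+2$. $\square$

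By Lemmas 3 and 5, applied with $n=\lfloor(N-3)/C\rfloor$, Theorem 2 follows from the next statement.

**Theorem 3** *Under the assumptions of Theorem 2 there is a constant $C$, depending only on $Q$, such that every knapsack set in $n$ variables has, for every $\delta>0$, a $\delta$-model with at most $Cn$ atoms.*

We need two constructions. The first surrounds one large atom with small ones, a device familiar from reductions from the partition problem. The second arranges almost equal atoms in nested pairs, an idea used for particular scheduling objectives in [8, 12]. We show that together they cover every $Q$ that is not exceptional.

## 5 One Large Atom

Define
$$t_-=\inf\{t:Q(t)>\inf Q\},\qquad t_+=\inf\{t:Q(t)=Q(1)\}.$$
We call $Q$ *regular* if it is continuous on $(0,1]$ and has on $(t_-,t_+)$ a positive derivative whose logarithm is concave.

**Lemma 6** *If $Q$ is not regular, every knapsack set in $n$ variables has, for every $\delta>0$, a $\delta$-model with at most $n+1$ atoms.*

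**Proof.** Suppose that some $K$ and $\delta$ admit no such model. We prove that $Q$ is regular.

*Step 1: continuity.* Suppose that $Q(t+)>Q(t)$ at some $t\in(0,1)$. Take $p_j=\varepsilon a_j$, $\tau=t-\varepsilon b$, and
$$Z_j(x)=\frac{Q(t+)-x_j}{Q(t+)-Q(t)},\qquad\Phi=b-\langle a,Z\rangle .$$
Condition (M1) holds. As $\varepsilon\downarrow0$, $Z(x^\pi)$ tends to the indicator $z$ of the atoms with $C_j^\pi\le\varepsilon b$. We have $\langle a,z\rangle\le b$, and every $z\in K$ arises in this way. For small $\varepsilon$ this is a $\delta$-model. Hence $Q$ is continuous.

*Step 2: the construction.* Let $0<u<t<1$, where $Q$ has a finite derivative at $u$ and $\Delta=Q(t)-Q(u)>0$. Take
$$p_0=t-u,\qquad p_j=\varepsilon a_j\quad(1\le j\le n),\qquad\tau=u-\varepsilon b,\qquad Z_j(x)=\frac{Q(t)-x_j}{\Delta}.$$
For an ordering $\pi$, let $z$ indicate the atoms preceding atom $0$, and put $v=\varepsilon(\langle a,z\rangle-b)$. Every binary $z$ occurs, and $Z(x^\pi)\to z$. Atom $0$ occupies $[u+v,t+v]$. The others fill $[\tau,u+v]$ and $[t+v,\,t+\varepsilon(|a|-b)]$.

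The sum $\sum_{j\ge1}p_jx_j^\pi$ is an upper Riemann sum of $Q$ over these two intervals. Denote its excess over the integral by $R(\pi)$. Then
$$0\le R(\pi)\le\varepsilon|a|\max_{y\in\{u,t\}}\bigl(Q(y+\varepsilon|a|)-Q(y-\varepsilon|a|)\bigr).\tag{3}$$
Given $\sigma>0$, put $e(v)=Q(t+v)-Q(t)-\sigma v$ and
$$\Psi(x)=\frac\Delta\sigma x_0+\sum_{j\ge1}p_jx_j+\text{const}.$$
For a suitable constant, independent of $\pi$, we have $\Psi(x^\pi)=g(v)+R(\pi)$, where
$$g(v)=\frac\Delta\sigma e(v)-\int_0^v\bigl(Q(t+y)-Q(t)\bigr)dy+\int_0^v\bigl(Q(u+y)-Q(u)\bigr)dy.\tag{4}$$
For either sign of $v$, the last integral is nonnegative and the first is at most $v(Q(t+v)-Q(t))$. Therefore
$$g(v)\ge\Bigl(\frac\Delta\sigma-v\Bigr)e(v)-\sigma v^2,\qquad g(0)=0.\tag{5}$$

*Step 3: a one-sided curvature bound.* Let $I=[t_1,t_2]\subset(t_-,1)$. Fix a point $u<t_1$ of differentiability with $\Delta_0=Q(t_1)-Q(u)>0$. Choose $\Gamma$ so large that
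$$\Lambda:=\Delta_0\Gamma/12-1\ \ge\ 3|a|^2(1+Q'(u))/\delta .$$
We claim that if a $C^2$ function $\varphi$ touches $Q$ locally from below at an interior point $t$ of $I$, then
$$\varphi''(t)\le\Gamma\bigl(1+\varphi'(t)^2\bigr).\tag{6}$$
Suppose not, and put $\sigma=\varphi'(t)$. For small $|v|$ we have $e(v)\ge\Gamma(1+\sigma^2)v^2/3$. Taking $v<0$ and using monotonicity, we see that $\sigma>0$. There are two cases.

If $\liminf_{v\downarrow0}e(v)/v>0$, increase $\sigma$ slightly. The new function $e$ is bounded below near $0$ by a positive multiple of $|v|$. By (5), $g(v)\ge c|v|$ near $0$ for some $c\in(0,\Delta]$. By (3) and continuity, $R(\pi)=o(\varepsilon)$. Thus $\Phi=\Psi/(c\varepsilon)$ gives a $\delta$-model for small $\varepsilon$.

Otherwise there are arbitrarily small $\varepsilon$ with $e(\varepsilon|a|)\le\sigma\varepsilon|a|$. Since also $e(-\varepsilon|a|)\ge0$, inequality (3) gives
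$$R(\pi)\le3\varepsilon^2|a|^2(1+Q'(u))(1+\sigma).$$
From (5) and $(1+\sigma^2)/\sigma\ge(1+\sigma)/2$ we get $g(v)\ge\Lambda(1+\sigma)v^2$ near $0$. Put $\Phi=\Psi/(\Lambda(1+\sigma)\varepsilon^2)$. Then $\Phi(x^\pi)\ge(\langle a,z\rangle-b)^2$ for all $\pi$, and $\Phi(x^\pi)\le\delta$ when $z\in K$. The coefficients of $\Phi$ tend to $+\infty$, so we again have a $\delta$-model. This proves (6).

Let $W=-e^{-\Gamma Q}$, and choose $B$ with $2B>\Gamma^2\max_Ie^{-\Gamma Q}$. Then $W(t)-Bt^2$ is concave on $I$. Otherwise a quadratic $\psi$ with $\psi''=2B$ touches $W$ locally from below at an interior point. The function $\varphi=-\Gamma^{-1}\log(-\psi)$ touches $Q$ from below at that point, and (6) gives there
$$\psi''=\Gamma e^{-\Gamma\varphi}\bigl(\varphi''-\Gamma(\varphi')^2\bigr)\le\Gamma^2e^{-\Gamma Q}<2B,$$
a contradiction.

Consequently $Q$ is locally Lipschitz on $(t_-,1)$. Its right derivative $q$ is locally equal to $e^{\Gamma Q}W'_+/\Gamma$. So $q$ is right-continuous and locally of bounded variation, and the singular part of the measure $dq$ is nonpositive.

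*Step 4: a differential inequality.* Let $t_-<u<t<1$, with $Q$ differentiable at $u$ and $q$ differentiable at $t$. We claim that
$$q'(t)\bigl(Q(t)-Q(u)\bigr)\le q(t)\bigl(q(t)-q(u)\bigr).\tag{7}$$
If $q(t)=0$, then $q'(t)=0$ because $q\ge0$, and (7) holds. Otherwise $\Delta>0$, and we apply Step 2 with $\sigma=q(t)$. Expansion at $u$ and $t$ gives
$$g(v)=\Lambda_1v^2+o(v^2),\qquad 2\Lambda_1=\Delta q'(t)/\sigma-\sigma+q(u),$$
$$R(\pi)=\varepsilon^2R_0(z)+o(\varepsilon^2),\qquad R_0(z)=\tfrac12\sum_ja_j^2\bigl(q(u)z_j+\sigma(1-z_j)\bigr).$$
If (7) fails, then $\Lambda_1>0$. The affine function $\Phi=(\Psi-\varepsilon^2R_0(Z))/(\Lambda_1\varepsilon^2)$ satisfies $\Phi(x^\pi)\to(\langle a,z\rangle-b)^2$, and its coefficients tend to $+\infty$. This is a $\delta$-model for small $\varepsilon$, so (7) holds.

*Step 5: log-concavity.* Let $u>t_-$ be a point of differentiability with $q(u)>0$. By (7) and the sign of the singular part of $dq$, the function
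$$t\mapsto\frac{q(t)-q(u)}{Q(t)-Q(u)}$$
has a nonpositive distributional derivative on $(u,1)$. Being right-continuous, it is nonincreasing. Thus for $u<t<t'<1$,
$$q(t)\ge\frac{Q(t')-Q(t)}{Q(t')-Q(u)}\,q(u)+\frac{Q(t)-Q(u)}{Q(t')-Q(u)}\,q(t').\tag{8}$$
Let $t\in(t_-,t_+)$. Since $Q$ is locally Lipschitz and nonconstant on $(t_-,t)$, a point $u<t$ of this kind exists. We can also choose $t'$ with $Q(t')>Q(t)$. Hence $q(t)>0$.

By right-continuity, (8) now holds for all $u<t<t'$ in $(t_-,t_+)$. It says that $q=\chi\circ Q$ on this interval, with $\chi$ concave. In particular $q$ is locally Lipschitz and $Q$ is continuously differentiable there. The right derivative of $\log q$ equals $\chi'_+\circ Q$, which is nonincreasing. Thus $Q$ is regular. $\square$

## 6 Almost Equal Atoms

For a regular function, such as $Q(t)=t^2$, we perturb equal masses. The second order term of the perturbation will be a quadratic form of the type
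$$\mathcal B_{\kappa,d}(s)=\sum_{1\le m<l\le L}\kappa_md_md_ls_ms_l,\qquad s\in\{-1,1\}^L.$$
We first show that these forms can express a knapsack equation. Fix a knapsack set $K$ in $n$ variables.

**Lemma 7** *Let $\kappa_1,\dots,\kappa_L>0$. Assume that $n$ of these numbers are equal, or that $L=3n$ and $\kappa_1<\dots<\kappa_L$. Then there exist $d\in\mathbb R^L_+$, an affine function $A$ and an affine map $\zeta:\mathbb R^L\to\mathbb R^n$ such that*
$$\mathcal B_{\kappa,d}(s)+A(s)\ge\operatorname{dist}(\zeta(s),K)\qquad\text{for all }s\in\{-1,1\}^L,$$
*and every $z\in K$ equals $\zeta(s)$ for some $s$ at which the left side vanishes.*

**Proof.** It suffices to arrange that $\zeta$ maps the set of minimizers of $\mathcal B_{\kappa,d}+A$ onto $K$. We can then subtract the minimum and multiply by a large constant, which amounts to rescaling $d$ and $A$. For $\xi\in\{-1,1\}^n$ and $z_j=(1+\xi_j)/2$ we have
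$$\sum_{i<j}a_ia_j\xi_i\xi_j+(|a|-2b)\langle a,\xi\rangle=2(\langle a,z\rangle-b)^2+\text{const}.\tag{9}$$
In both cases $\xi$ will consist of $n$ coordinates of $s$, and we put $A(s)=(|a|-2b)\langle a,\xi\rangle$ and $\zeta(s)=z$.

If $\kappa_{m_1}=\dots=\kappa_{m_n}$, take $\xi_j=s_{m_j}$ and $d_{m_j}=a_j/\sqrt{\kappa_{m_1}}$, and let the other $d_m$ be zero. Then (9) gives the result.

In the second case put $\xi_j=s_{3j}$ and split the indices into consecutive triples. Within the $j$th triple, number the indices $1,2,3$ and require
$$d_1-d_2+d_3=a_j,\qquad\kappa_1d_1-\kappa_2d_2+\kappa_3d_3=a_j.\tag{10}$$
Take a fixed solution of this system and add
$$B_j\,(\kappa_3-\kappa_2,\ \kappa_3-\kappa_1,\ \kappa_2-\kappa_1),$$
which solves the homogeneous system. For large $B_j$ all three components are positive.

The part of the form internal to the triple is
$$\kappa_1d_1d_2\,s_1s_2+\kappa_1d_1d_3\,s_1s_3+\kappa_2d_2d_3\,s_2s_3 .$$
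For large $B_j$, the middle coefficient is smaller than each of the other two by at least $c_jB_j^2$, where $c_j>0$. Among three signs at least two agree. Hence the internal part is minimized by the *alternating* patterns $\pm(1,-1,1)$, and every other pattern costs at least $c_jB_j^2$ more.

Suppose that $j$ is the last triple of $s$ that is not alternating, and replace it by an alternating one. By (10), each later triple $l$ has $\sum d_ms_m=\pm a_l$, so the interaction with later triples changes by $O(B_j)$. The interaction with earlier triples and the term $A$ also change by $O(B_j)$. The implied constants do not depend on $B_j,\dots,B_n$. Choosing $B_1,\dots,B_n$ successively large, we ensure that the replacement strictly decreases $\mathcal B_{\kappa,d}+A$.

Thus all triples of a minimizer are alternating. For such $s$, (10) shows that triples $i<j$ interact through $a_ia_j\xi_i\xi_j$, and the internal parts are constant. Identity (9) completes the proof. $\square$

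A *grid* is a sequence $t_k=t_0+kh$, $|k|\le L$, with $0<h<t_{-L}$ and $t_L<1$, such that $Q(t_{-1})<Q(t_1)$ and $Q$ is twice differentiable at every $t_k$. Write $f_k,f_k',f_k''$ for the values of $Q,Q',Q''$ at $t_k$. For $m=1,\dots,L$ define
$$r_m=\frac{\sum_{k=-m}^{m-1}f_k'}{f_m-f_{-m}},\qquad\kappa_m=\sum_{k=-m}^{m-1}f_k''-r_m(f_m'-f'_{-m}),\tag{11}$$
$$G_m(m)=0,\qquad G_m(k+1)-G_m(k)=r_m(f_{k+1}-f_k)-f_k'.\tag{12}$$
The choice of $r_m$ gives $G_m(-m)=0$. Consider the condition
$$\operatorname{sign}G_m(k)=\operatorname{sign}(m-|k|),\qquad m=1,\dots,L.\tag{13}$$
We call the grid *proper* in either of two situations: (13) holds for all $k$; or (13) holds for $k\le0$ and $Q$ is constant on a neighborhood of $[t_1,t_L]$.

**Lemma 8** *Suppose that there is a sequence of proper grids with the same $L$ whose vectors $\kappa$, multiplied by positive numbers, converge to a vector $\bar\kappa$ satisfying the assumptions of Lemma 7. Then for every $\delta>0$ the set $K$ has a $\delta$-model with $2L+1$ atoms.*

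**Proof.** Let $\bar d,A,\zeta$ be given by Lemma 7 for $\bar\kappa$. Fix a grid from the sequence, a factor $c>0$ and a vector $d$ with strictly positive components such that
$$|c\,\mathcal B_{\kappa,d}-\mathcal B_{\bar\kappa,\bar d}|\le\delta/2\qquad\text{on }\{-1,1\}^L.$$

Take two atoms of each of the types $0,\dots,L-1$, and one atom of type $L$. Let $\theta_{mj}=1$ if atom $j$ has type at least $m$, and $\theta_{mj}=-1$ otherwise. Define
$$p_j=h+\varepsilon\sum_md_m\theta_{mj},\qquad w_j=1+\varepsilon\sum_md_mr_m\theta_{mj},\qquad\tau=t_{-L}-h .$$
Number the positions in an ordering $\pi$ from $-L$ to $L$, and write $\theta_m(k)$ for the sign of the atom in position $k$. This atom ends at $t_k+\varepsilon D_k$ and has weight $1+\varepsilon\alpha_k$, where
$$D_k=\sum_md_m\sum_{i\le k}\theta_m(i),\qquad\alpha_k=\sum_md_mr_m\theta_m(k).$$
Taylor's formula gives
$$\langle w,x^\pi\rangle=\sum_kf_k+\varepsilon E_1(\pi)+\varepsilon^2E_2(\pi)+o(\varepsilon^2),$$
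$$E_1=\sum_k(\alpha_kf_k+f_k'D_k),\qquad E_2=\sum_k\bigl(\alpha_kf_k'D_k+\tfrac12f_k''D_k^2\bigr).$$

*The first order term.* The sequence $r_mf_k+\sum_{i\ge k}f_i'$ differs from $G_m(k)$ by a constant, and $\sum_k\theta_m(k)$ does not depend on $\pi$. Changing the order of summation, we obtain
$$E_1(\pi)=\text{const}+\sum_md_m\sum_k\theta_m(k)G_m(k).\tag{14}$$
Call $\pi$ *nested* if $\theta_m(k)=\operatorname{sign}(|k|-m)$ whenever $|k|\ne m$. Exactly $2m$ atoms have $\theta_{mj}=-1$, so a nested ordering satisfies
$$\theta_m(-m)=-\theta_m(m)=:s_m .$$
Every sign vector $s$ occurs: put type $0$ in position $0$, and types $m-1$ and $m$ in positions $\pm m$ in either order.

If (13) holds for all $k$, then by (14) the minimizers of $E_1$ are exactly the nested orderings.

For a proper grid of the second kind, $G_m(k)=0$ for $k\ge1$. Nested orderings are again minimizers. Any minimizer has type $0$ in position $0$, and type $m-1$ or $m$ in position $-m$. It therefore becomes nested after a permutation of the positions $1,\dots,L$. For small $\varepsilon$ this permutation does not change $x^\pi$.

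*The second order term.* For a nested ordering,
$$D_k=D_k^0+\sum_md_ms_m\mathbb 1_{\{-m\le k<m\}},\qquad\alpha_k=\alpha_k^0+\sum_md_mr_ms_m\bigl(\mathbb 1_{\{k=-m\}}-\mathbb 1_{\{k=m\}}\bigr),$$
where $D^0_k$ and $\alpha_k^0$ do not depend on $s$. For $m<l$, the coefficient of $d_md_ls_ms_l$ in $\sum_k\alpha_kf_k'D_k$ is $r_m(f'_{-m}-f'_m)$. In $\frac12\sum_kf_k''D_k^2$ it is $\sum_{k=-m}^{m-1}f''_k$. Since $s_m^2=1$, it follows that
$$E_2=\mathcal B_{\kappa,d}(s)+A_0(s)$$
for some affine function $A_0$.

*The model.* For a nested ordering, $\sum_j\theta_{mj}x^\pi_j$ tends to a constant plus $s_m(f_{-m}-f_m)$. Hence there is an affine map $S$, independent of $\varepsilon$, with $S(x^\pi)\to s$ for all nested orderings. Put $Z=\zeta\circ S$ and
$$\Phi(x)=\frac c{\varepsilon^2}\Bigl(\langle w,x\rangle-\sum_kf_k-\varepsilon\min_\pi E_1(\pi)\Bigr)-cA_0(S(x))+A(S(x)).$$
For nested orderings, $\Phi(x^\pi)\to c\,\mathcal B_{\kappa,d}(s)+A(s)$ and $Z(x^\pi)\to\zeta(s)$. If $\pi$ does not minimize $E_1$, then $\Phi(x^\pi)\to+\infty$ while $Z(x^\pi)$ stays bounded. The coefficients of $\Phi$ tend to $+\infty$. Thus (M1)–(M3) hold for small $\varepsilon$. $\square$

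**Proof of Theorem 3.** By Lemma 6 we may assume that $Q$ is regular. On $(t_-,t_+)$ write $q=Q'$ and $\ell=\log q$. If $\ell$ is affine, $t_-=0$ and $t_+=1$, then $Y$ is exceptional. Three cases remain.

Whenever $f_{k+1}>f_k$, put $\gamma_k=f'_k/(f_{k+1}-f_k)$. In all three cases $f_k'=0$ when $f_{k+1}=f_k$. So $r_m$ is an average, with positive weights, of those $\gamma_k$ with $-m\le k<m$ that are defined. The increment in (12) has the sign of $r_m-\gamma_k$, and it vanishes when $\gamma_k$ is undefined.

*Case 1: $\ell$ is not affine.* The measure $\nu=-\ell''$ is nonnegative and nonzero. It may be singular, so we pass to a tangent measure in the sense of [21].

Bisect repeatedly a compact interval of positive measure, each time keeping a closed half with at least half of the mass. The limit point $t^*$ satisfies $\omega(\rho):=\nu([t^*-\rho,t^*+\rho])\ge c\rho$ for some $c>0$ and all small $\rho$. Hence there are $\rho_i\downarrow0$ with $\omega(\rho_i/2)\ge\omega(\rho_i)/4$. Along a subsequence, the probability measures $\nu(t^*+\rho_i\,\cdot)/\omega(\rho_i)$ on $[-1,1]$ converge weakly to a measure $\bar\nu$ with $\bar\nu([-\frac12,\frac12])\ge\frac14$. This measure is chosen independently of $K$.

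We select equally spaced points $v_{-L}<\dots<v_L$ in $(-1,1)$ as follows.

- If the support of $\bar\nu$ contains an open interval, take $L=3n$ and place all the points in that interval.
- Otherwise the support is nowhere dense. Fix a point $v^*\in[-\frac12,\frac12]$ of the support. There are $0<y_1<y_2<\frac12$ such that the set $\{v:y_1\le|v-v^*|\le y_2\}$ misses the support. Take $L=\lceil ny_2/(y_2-y_1)\rceil$ and $v_k=v^*+ky_2/L$. The outer $n$ closed cells on each side then miss the support.

In both cases $L=O(n)$, with a constant depending only on $Q$, and $\bar\nu((v_{-1},v_1))>0$. These properties survive a small translation of the points. We may therefore assume that no $v_k$ is an atom of $\bar\nu$, and that no $t^*+\rho_iv_k$ is an atom of $\nu$. For large $i$ the points $t_k=t^*+\rho_iv_k$ form a grid with $\nu((t_{-1},t_1))>0$.

We have
$$\frac1{\gamma_k}=\int_0^he^{\ell(t_k+y)-\ell(t_k)}\,dy .$$
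By concavity the numbers $\gamma_k$ are nondecreasing, and $\gamma_{-1}<\gamma_0$ because $\ell$ is not affine on $[t_{-1},t_1]$. Hence $\gamma_{-m}<r_m<\gamma_{m-1}$. The increments of $G_m$ are first positive, then possibly zero, then negative. They are positive for $k\le-m$ and negative for $k\ge m-1$. Since $G_m(\pm m)=0$, condition (13) holds for all $k$.

Formula (11) can be written as
$$\kappa_m=\sum_{k=-m}^{m-1}q(t_k)\bigl(\ell'(t_k)-\lambda_m\bigr),\qquad\lambda_m=\frac{\int_{t_{-m}}^{t_m}\ell'q}{\int_{t_{-m}}^{t_m}q}.$$
On $[t_{-L},t_L]$ the oscillation of $\ell'$ is at most $\omega(\rho_i)$, and $q/q(t^*)\to1$ uniformly. Replacing $q$ by $q(t^*)$ in both expressions therefore changes $\kappa_m$ by $o(\omega(\rho_i))$. This gives
$$\kappa_m=q(t^*)\sum_{k=-m}^{m-1}\frac1h\int_{t_k}^{t_{k+1}}\nu((t_k,t])\,dt+o(\omega(\rho_i)).$$
By bounded convergence,
$$\frac{\kappa_m}{q(t^*)\,\omega(\rho_i)}\ \longrightarrow\ \bar\kappa_m=\sum_{k=-m}^{m-1}\frac1{v_1-v_0}\int_{v_k}^{v_{k+1}}\bar\nu((v_k,v])\,dv .$$
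The $k$th term is positive exactly when $\bar\nu((v_k,v_{k+1}))>0$. Thus all $\bar\kappa_m$ are positive. They increase strictly for the first choice of points, and the last $n$ of them coincide for the second. Lemma 8 applies.

*Case 2: $\ell$ is affine and $t_+<1$.* Take $L=n$ and $t_0=t_+-h+h^2$, with $h\downarrow0$. Then $Q$ is constant near $[t_1,t_L]$. The numbers $\gamma_k$ with $k<0$ have a common value $\gamma$. Also $\gamma_0>\gamma$, because $Q$ stops growing before $t_1$. Hence $r_m>\gamma$, so $G_m$ is strictly increasing on $k\le0$ and the grid is proper.

Let $c=q(t_+-)>0$. We have $f_k'=c+O(h)$ and $f_k''=O(1)$ for $k\le0$, and $f_m-f_{-m}=c(m+1)h+O(h^2)$. Therefore $hr_m\to1$ and $h\kappa_m\to c$ for every $m$. Lemma 8 applies.

*Case 3: $\ell$ is affine and $t_->0$.* Here the first order term suffices. Take $L=n$, $t_0=t_-$ and a small fixed $h$. Let $c=q(t_-+)>0$ and put $f_0'=c/2$, so that
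$$Q(t_0+v)=f_0+f_0'v+\tfrac c2|v|+o(|v|).$$
Define $r_m$ and $G_m$ by (11) and (12) with this value of $f'_0$. The numbers $\gamma_k$ with $k\ge1$ have a common value $\gamma$, and $\gamma_0=\gamma/2$. Hence $r_m<\gamma$, and (13) holds for $k\ge1$. For $k\le0$ we have $G_m(k)=0$.

Use the atoms and weights from the proof of Lemma 8, with $d=a$. Shifting $\tau$ by a multiple of $\varepsilon$ adds the same constant to every $D_k$, and adds a constant to $E_1$. Choose the shift so that every nested ordering has
$$D_0=2(\langle a,z\rangle-b),\qquad z_m=(1+s_m)/2 .$$
For every ordering $\pi$,
$$\frac1\varepsilon\Bigl(\langle w,x^\pi\rangle-\sum_kf_k\Bigr)-\min E_1\ \longrightarrow\ E_1(\pi)-\min E_1+\frac c2|D_0| .\tag{15}$$
By (14), nested orderings minimize $E_1$, and every minimizer becomes nested after a permutation of the positions $k\le0$. This permutation changes neither $D_0$ nor the limit of $x^\pi$.

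Put $Z_m=(1+S_m)/2$, with $S$ as in the proof of Lemma 8. The limit in (15) is nonnegative. When it is zero, $Z(x^\pi)$ tends to a point of $K$, and every point of $K$ arises in this way. Let $\Phi$ be a sufficiently large fixed multiple of the affine function on the left of (15). For small $\varepsilon$ we obtain a $\delta$-model with $2n+1$ atoms. $\square$

This completes the proof of Theorem 2. For a benchmark covered by that theorem, no mixed-integer linear or semidefinite formulation of polynomial size can have $H(p)$ as the projection of its continuous relaxation for all $p$. The bounds concern exact descriptions and worst case probabilities. They do not exclude small approximate descriptions, or small exact ones for special probabilities such as the equal ones of [4].
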